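\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\dk}{\mathsf{d}_{\mathsf{K}}}
\newcommand{\dc}{\mathsf{d}_{\mathsf{C}}}
\newcommand{\bb}{\mathsf{B}}
\newcommand{\bk}{\mathsf{B}_{\mathsf{K}}}
\newcommand{\bc}{\mathsf{B}_{\mathsf{C}}}
\newcommand{\acm}{\bar{\mathsf{M}}}
\newcommand{\wcm}{\hat{\mathsf{M}}}
\newcommand{\rcm}{\mathsf{M}^{*}}
\DeclareMathOperator{\id}{Id}

\begin{document}

\title{Asymptotically Exact Code Sizes for Ranking\\ with Medium and Large Average Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\acm(D)$ be the least number of codewords that represent a uniformly
random permutation of length $n$ with average distortion at most an integer
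$D$, and let $\bb(D)$ be the size of a ball of radius $D$. Farnoud, Schwartz,
and Bruck placed $\acm(D)$ within polynomial factors of $n!/\bb(D)$. We
determine it up to a factor $1+o(1)$ in two settings, by proving that no code
is asymptotically better than a random one. For the Kendall $\tau$-metric, if
$D/n\to\infty$ and $\bb(D)/n!\to0$, then $\acm(D)\sim e^{-\gamma}n!/\bb(D)$,
where $\gamma$ is Euler's constant. For the Chebyshev metric, if
$n^{2/3+\eta}\le D\le(1-\eta)n$ for a fixed $\eta>0$, then $\acm(D)$ is
asymptotic to the size required by a random code, which is of order
$(n/D)\,n!/\bb(D)$.
\end{abstract}

\section{Introduction}

A deterministic ranking algorithm that asks at most $q$ binary questions has
at most $2^q$ possible outputs. If its output is to be within distance $D$ of
the true ranking on average, these outputs must form a code with average
distortion at most $D$. The size $\acm(D)$ of the smallest such code therefore
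limits every algorithm that ranks from incomplete information. It also gives
the memory needed to store a ranking approximately.

Farnoud, Schwartz, and Bruck \cite[Theorem~4]{FSB} showed that for the
Kendall $\tau$-metric and the Chebyshev metric,
\begin{equation}\label{eq:fsb}
\frac{1}{D+1}\cdot\frac{n!}{\bb(D)}<\acm(D)\le
(1+\ln\bb(D))\cdot\frac{n!}{\bb(D)},
\end{equation}
where $\bb(D)$ is the size of a ball of radius $D$. They derived their rate
bounds from such inequalities and estimates of $\bb(D)$. Related rate bounds
are due to Wang, Mazumdar, and Wornell \cite{WMW}, and Schwartz and Vontobel
\cite{SV} sharpened the estimates for Chebyshev balls. Even when $\bb(D)$ is
known exactly, the two sides of \eqref{eq:fsb} differ by a factor that reaches
the order $n^3\ln n$ in the first metric and $n^2\ln n$ in the second.

Part of this gap can be removed by evaluating random codes more carefully. The
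remainder is the familiar gap between a random code and a hypothetical code
whose balls tile the space. It appears in vector quantization \cite{Zador}
and in the one-shot bounds for general sources \cite{KV,EF}. Say that a code
$C$ has \emph{density} $\lambda=|C|\bb(r)/n!$ at radius $r$. A random code
leaves a fraction of about $e^{-\lambda}$ of the space at distance greater
than $r$, whereas counting shows only that every code leaves at least
$1-\lambda$.

In this work we show that, over a wide range of radii, $e^{-\lambda}$ is the
right answer for permutations. For the Kendall $\tau$-metric with
$D/n\to\infty$ and $\bb(D)/n!\to0$, this leads to
\[
\acm(D)\sim e^{-\gamma}\frac{n!}{\bb(D)},\qquad e^{-\gamma}=0.5614\ldots
\]
(Theorem~\ref{thm:kmain}). This covers the medium and large distortion regimes
of \cite{FSB}, namely $D\sim cn^{1+\alpha}$ with $0<\alpha<1$, and
$D\sim cn^2$ with $0<c<1/4$. For small distortion, $D=cn+O(1)$, we determine
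$\acm(D)$ only up to a constant factor.

For the Chebyshev metric with $n^{2/3+\eta}\le D\le(1-\eta)n$, random codes
are again asymptotically optimal, and their density is of order $n/D$
(Theorem~\ref{thm:cmain}). If moreover $D=o(n)$, then
\[
\acm(D)\sim\frac{n!}{\bb(D)}\ln\frac{\bb(D)}{\bb(D-1)}.
\]
Here the density is unbounded, so we need the exact exponent of a very small
uncovered fraction. We find it for densities up to $r^{1/2-\eta}$, whenever
$r\to\infty$ and $r\le(1-\eta)n$ (Theorem~\ref{thm:cvoid}). The corresponding
statement for $\mathbb{Z}^n$ is false, since Chebyshev balls are cubes and
cubes tile. For permutations the obstruction comes from the items of smallest
rank, whose ranks a codeword can overestimate by more than $r$ but cannot
underestimate by that much.

All of these results express code sizes in terms of ball sizes. For algorithms
restricted to pairwise comparisons they give lower bounds only.

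Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:both} relates
uncovered fractions to average distortion in a form that suits both metrics.
The Kendall $\tau$-metric is treated in Section~\ref{sec:ken} and the
Chebyshev metric in Section~\ref{sec:cheb}.

\section{Preliminaries and Definitions}\label{sec:prelim}

We write $\Sn$ for the set of permutations of $[n]=\{1,\dots,n\}$ and $\id$
for the identity, and call $\pi(i)$ the \emph{value} in \emph{position} $i$.
The Kendall $\tau$-distance $\dk(\pi,\sigma)$ is the number of pairs of values
that appear in opposite orders in $\pi$ and $\sigma$. The Chebyshev distance
is $\dc(\pi,\sigma)=\max_i|\pi(i)-\sigma(i)|$. The first is unchanged by
relabeling values and the second by relabeling positions, so ball sizes do not
depend on the center. We use $\dist$ for either distance, and add the
subscript $\mathsf K$ or $\mathsf C$ to a quantity to specify the metric.

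Unless stated otherwise, $\pi$ is uniform on $\Sn$. For a code
$C\subseteq\Sn$, let $\dist(\pi,C)=\min_{\sigma\in C}\dist(\pi,\sigma)$. For
real $x$, put
\[
p(x)=\Pr(\dist(\pi,\id)\le x),\qquad u_C(x)=\Pr(\dist(\pi,C)>x).
\]
The radius $r$ and the distortion $D$ are always integers, and
$p(r)=\bb(r)/n!$. When $r$ is understood, $\sigma$ \emph{covers} $\pi$ if
$\dist(\pi,\sigma)\le r$.

Let $\acm(D)$ be the least size of a code with $\E\,\dist(\pi,C)\le D$, and
let $\wcm(D)$ be the least size of a code with $u_C(D)=0$. If $M$ codewords
are drawn independently and uniformly, the expectation of $u_C(x)$ is
$(1-p(x))^M$. Hence
\begin{equation}\label{eq:random}
\acm(D)\le\rcm(D):=\min\Bigl\{M:\sum_{r\ge0}(1-p(r))^M\le D\Bigr\}.
\end{equation}

Limits are taken as $n\to\infty$, with $r$, $D$, and $C$ depending on $n$, and
$f\sim g$ means $f/g\to1$. Besides standard limit theorems, we use the
following facts.
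\begin{itemize}
\item (Hoeffding \cite{Hoeffding}) Let $X$ be a sum of independent variables
whose ranges have lengths $a_i$. Then
$\E e^{y(X-\E X)}\le\exp(y^2\sum a_i^2/8)$ for all real $y$, and
$\Pr(X-\E X\ge t)\le\exp(-2t^2/\sum a_i^2)$ for $t\ge0$.
\item (Harris \cite{Harris}; see \cite{EPW} for this form) If finitely many
events are all decreasing in a family of independent real random variables,
the probability of their intersection is at least the product of their
probabilities.
\item (Pr\'ekopa \cite{Prekopa}) Marginals of log-concave functions are
log-concave. In particular, the joint distribution function of a Gaussian
vector is log-concave.
\end{itemize}

\section{A Reduction for Both Metrics}\label{sec:both}

For every code $C$ and every scale $\theta>0$, the tail formula for the
expectation gives
\begin{equation}\label{eq:tail}
\theta\bigl(\E\,\dist(\pi,C)-D\bigr)=\int_0^\infty u_C(D+x/\theta)\,dx
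-\int_0^\infty\bigl(1-u_C(D-x/\theta)\bigr)\,dx.
\end{equation}
The next lemma uses this identity to turn a lower bound on $u_C$ into the
asymptotic value of $\acm(D)$.

\begin{lemma}\label{lem:avg}
Suppose $p(D)\to0$. Let $\theta=\theta(n)>0$ and $h_n(x)=p(D+x/\theta)/p(D)$.
Assume the following.
\begin{enumerate}
\item For each real $x$, we have $0<\liminf h_n(x)\le\limsup h_n(x)<\infty$.
\item For each real $x$, all codes of size $O(1/p(D))$ satisfy
$u_C(D+x/\theta)\ge\exp(-|C|\,p(D+x/\theta))-o(1)$.
\item For each constant $\lambda>0$ and $M=\lceil\lambda/p(D)\rceil$, a single
integrable function of $x>0$ bounds both $Mp(D-x/\theta)$ and
$(1-p(D+x/\theta))^M$ for all large $n$.
\end{enumerate}
Then $\acm(D)\sim\rcm(D)=\Theta(1/p(D))$. If also $h_n(x)\to e^x$ for all $x$,
then $\acm(D)\sim e^{-\gamma}/p(D)$.
\end{lemma}
\begin{IEEEproof}
The functions $h_n$ are nondecreasing. By Helly's selection theorem, every
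subsequence has a further subsequence along which $h_n$ converges pointwise to
a function $h$, and $0<h<\infty$. We work along it. Define
\[
\Psi(\lambda)=\int_0^\infty e^{-\lambda h(x)}\,dx
-\int_0^\infty\bigl(1-e^{-\lambda h(-x)}\bigr)\,dx.
\]
Both integrals are finite by Condition~3. By monotone and dominated
convergence, $\Psi$ is continuous on $(0,\infty)$ and decreases strictly from
$+\infty$ to $-\infty$. Let $\lambda^*$ be its zero.

Fix $\lambda$ and let $M=\lceil\lambda/p(D)\rceil$. For $M$ random codewords,
the expectation of \eqref{eq:tail} tends to $\Psi(\lambda)$ by dominated
convergence. So $\rcm(D)\le M$ for large $n$ if $\lambda>\lambda^*$.

Now take arbitrary codes of size at most $M$. Apply Fatou's lemma to the first
integral in \eqref{eq:tail}. Apply its reverse form to the second, whose
integrand is at most $Mp(D-x/\theta)$. By Condition~2, the lower limit of
\eqref{eq:tail} is at least $\Psi(\lambda)$. So $\acm(D)>M$ for large $n$ if
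$\lambda<\lambda^*$.

With \eqref{eq:random}, this shows that $\acm(D)p(D)$ and $\rcm(D)p(D)$ both
tend to $\lambda^*\in(0,\infty)$. As the initial subsequence was arbitrary,
the first claim follows. If $h(x)=e^x$, then $\Psi(\lambda)$ is the mean of
$\ln(\xi/\lambda)$, where $\xi$ is exponential with mean $1$. This mean is
$-\gamma-\ln\lambda$, so $\lambda^*=e^{-\gamma}$.
\end{IEEEproof}

Most of the work lies in Condition~2. In both metrics we reveal nearly all of
$\pi$, in such a way that a typical codeword still has only a small chance of
covering it. We then apply a correlation inequality to the part that is still
hidden, and average by Jensen's inequality. This plan was suggested by the way
independent random displacements turn a particle system into a mixed Poisson
process, as in Ruzmaikina and Aizenman \cite{RA}. In our setting all codewords
are affected by the same randomness, and the code controls their dependence.

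\section{The Kendall $\tau$-Metric}\label{sec:ken}

We begin with two inequalities that hold without passing to a limit. We then
consider small distortion, followed by medium and large distortion.

\subsection{Non-asymptotic Results}

The distance $\dk(\pi,\id)$ is a sum of independent variables that are uniform
on $\{0,\dots,i-1\}$, for $i\in[n]$. Convolution preserves log-concavity, so
the sequence $p(r)$ is log-concave. By symmetry,
$1-p(r)=p(\binom n2-1-r)$ is log-concave too. For $0\le r<\binom n2$, let
\[
\theta=\theta_r=\ln\frac{p(r+1)}{p(r)}>0.
\]
Log-concavity and $p(x)=p(\lfloor x\rfloor)$ give
\begin{equation}\label{eq:tangent}
p(x)\le p(r)\,e^{\theta(x-r)}\qquad\text{for all real }x.
\end{equation}
This already replaces the factor $D+1$ in \eqref{eq:fsb} by a constant.

\begin{lemma}\label{lem:e}
For $0\le D<\binom n2$, we have $\acm_{\mathsf K}(D)\ge e^{-1}n!/\bk(D)$.
\end{lemma}
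\begin{IEEEproof}
Let $\lambda=|C|p(D)$ and $\theta=\theta_D$. By \eqref{eq:tangent} and the
union bound, $1-u_C(D+x/\theta)\le\lambda e^x$. So $\theta(\dk(\pi,C)-D)$
stochastically dominates $\ln(U/\lambda)$, where $U$ is uniform on $[0,1]$.
The latter has mean $-1-\ln\lambda$, which is positive if $\lambda<1/e$.
\end{IEEEproof}

To raise $e^{-1}$ to $e^{-\gamma}$ we need an inequality for Gaussian vectors.
Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function. Product lower bounds are classical for nonnegative correlations
\cite{Slepian} and for two-sided constraints \cite{Sidak}. Mulgund
\cite{Mulgund} proved a one-sided product bound for a common threshold, under
a semidefinite condition on the covariance, and showed that it can fail for
unequal thresholds. We need unequal thresholds, but only large ones, and can
afford a small loss. Truncated normal laws, which we use below, are also
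central to the argument in \cite{Mulgund}.

\begin{lemma}\label{lem:gauss}
For every $\varepsilon>0$ there is $\tau\ge2$ with the following property. If
$Z_1,\dots,Z_N$ are jointly Gaussian standard normal variables, with any $N$
and any correlations, and $t_1,\dots,t_N\ge\tau$, then
\[
\Pr(Z_i\le t_i\text{ for all }i)\ge
\exp\Bigl(-(1+\varepsilon)\sum_i\Phi(-t_i)\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
The function $\psi=\varphi/\Phi$ is a decreasing bijection from $\mathbb R$
onto $(0,\infty)$. Choose $\tau\ge2$ so that
$e^{t\psi(t-1)}/\Phi(t-1)\le1+\varepsilon$ for all $t\ge\tau$. By continuity
we may assume that the covariance matrix $\Gamma$ is nonsingular.

Let $F(t_1,\dots,t_N)$ be the probability in question. Put
$w_i=\partial_i\ln F$, and let $b_i$ be the mean of $Z_i$ conditioned on the
event that $Z_j\le t_j$ for all $j$. The joint density $f$ satisfies
$zf(z)=-\Gamma\nabla f(z)$. Integrating over this event gives the known
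formula $b=-\Gamma w$ \cite{Tallis}. Therefore
\begin{equation}\label{eq:psd}
\sum_iw_ib_i=-w^{\mathsf T}\Gamma w\le0.
\end{equation}

We claim that for each $i$,
\begin{equation}\label{eq:one}
w_i(1-t_ib_i)\le(1+\varepsilon)\varphi(t_i).
\end{equation}
Fix $i$ and write $w,t,b$ for $w_i,t_i,b_i$. The conditional density of $Z_i$
on $(-\infty,t]$ is
\[
g(z)=\varphi(z)\Pr(Z_j\le t_j\text{ for all }j\ne i\mid Z_i=z)/F.
\]
It satisfies $g(t)=w$, and $g/\varphi$ is log-concave by Pr\'ekopa's theorem.
Choose $a$ with $\psi(t-a)=w$, and consider the density
$g_a(z)=\varphi(z-a)/\Phi(t-a)$ on $(-\infty,t]$. The function $\ln(g/g_a)$ is
concave and vanishes at $t$. Since both densities integrate to $1$, there is
$z_0$ such that $g\le g_a$ to the left of $z_0$ and $g\ge g_a$ to its right.
Thus $\int(z-z_0)(g-g_a)\,dz\ge0$, so $b$ is at least the mean of $g_a$:
\[
b\ge a-\psi(t-a)=a-w.
\]
The mean of $g_a$ increases with $a$, its derivative being the variance. If
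$a\ge1$, it follows that $b\ge1-\psi(1)>1/2\ge1/t$, and \eqref{eq:one} is
trivial. If $a<1$, then
\[
w\le\frac{\varphi(t)e^{ta}}{\Phi(t-1)},\qquad
1-tb\le e^{-tb}\le e^{-ta+t\psi(t-1)},
\]
and \eqref{eq:one} follows from the choice of $\tau$.

Dividing \eqref{eq:one} by $t_i$, summing, and using \eqref{eq:psd}, we obtain
\[
\sum_i\frac{\partial_i\ln F}{t_i}\le
(1+\varepsilon)\sum_i\frac{\varphi(t_i)}{t_i}
\]
at every point of $[\tau,\infty)^N$. Integrate this along the curve
$t_i(s)=\sqrt{t_i^2+2s}$, $s\ge0$, for which $t_i'(s)=1/t_i(s)$. The left side
integrates to $-\ln F(t_1,\dots,t_N)$ and the right side to
$(1+\varepsilon)\sum_i\Phi(-t_i)$.
\end{IEEEproof}

\subsection{Small Distortion}

\begin{lemma}\label{lem:small}
If $D=cn+O(1)$ for a constant $c>0$, then
$\acm_{\mathsf K}(D)=\Theta(n!/\bk(D))$.
\end{lemma}
\begin{IEEEproof}
The lower bound is Lemma~\ref{lem:e}. By \cite[Theorem~9]{FSB}, there is a
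constant $K_c>0$ such that $\bk(r)\sim K_c\binom{n+r-1}{r}$ whenever
$r=cn+O(1)$. Hence $p(D)\to0$ and $p(D\pm1)/p(D)\to(1+1/c)^{\pm1}$. Let
$M=\lceil\lambda/p(D)\rceil$ and $u(r)=(1-p(r))^M$. As $u$ is log-concave,
\[
\sum_{r\ge0}u(r)-D\le\frac{u(D)}{1-u(D+1)/u(D)}-1+u(D-1)
\to\frac{e^{-\lambda}}{1-e^{-\lambda/c}}-1+e^{-\lambda c/(1+c)}.
\]
This is negative for a large constant $\lambda$, and \eqref{eq:random}
applies.
\end{IEEEproof}

We do not know whether random codes attain the best constant in this regime.

\subsection{Medium and Large Distortion}

Throughout this subsection we assume
\begin{equation}\label{eq:krange}
r/n\to\infty\qquad\text{and}\qquad p(r)\to0.
\end{equation}
By the central limit theorem, the second condition says that
$(\frac12\binom n2-r)/n^{3/2}\to\infty$. We write $\theta=\theta_r$.

\begin{lemma}\label{lem:theta}
Under \eqref{eq:krange}, $\theta\to0$ and $\theta n^{3/2}\to\infty$.
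\end{lemma}
\begin{IEEEproof}
Taking $x=0$ in \eqref{eq:tangent} gives
$e^{\theta r}\le\bk(r)\le\binom{n+r}{n}$. So
$\theta\le(n/r)\ln(e(1+r/n))\to0$. Next take $x=\frac12\binom n2$, for which
$p(x)\ge1/2$. Then \eqref{eq:tangent} gives $\theta(x-r)\ge\ln(1/(2p(r)))$,
while Hoeffding's inequality gives $0<x-r\le n^{3/2}\sqrt{\ln(1/p(r))}$. The
second claim follows since $p(r)\to0$.
\end{IEEEproof}

We now choose the part of $\pi$ that stays hidden. Fix a constant $T\ge1$, and
let
\[
s=T/\theta,\qquad k=\bigl\lfloor\min\{s,(n^{3/2}/s)^{1/2}\}\bigr\rfloor.
\]
By Lemma~\ref{lem:theta}, $k\to\infty$ and $ks=o(n^{3/2})$. Let $L$ be the
least positive integer for which
\[
\nu:=\sqrt{kL(L-1)(2L+5)/72}\ge s.
\]
For large $n$ we have $L\ge3$, and passing from $L-1$ to $L$ multiplies
$\nu^2$ by at most $11/3$. Hence
\[
T\le\theta\nu\le2T,\qquad kL=O((ks)^{2/3})=o(n).
\]
Divide the first $kL$ positions into $k$ blocks of $L$ consecutive positions.
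Two permutations belong to the same \emph{cell} if they differ only by
rearrangements within these blocks. Let $Q$ be the cell of $\pi$.

For $\sigma\in\Sn$, write $\dk(\pi,\sigma)=A_\sigma+W_\sigma$, where
$W_\sigma$ counts the discordant pairs of values that share a block of $\pi$.
Then $A_\sigma$ is determined by $Q$. Given $Q$, the arrangements of the
blocks are independent and uniform, and each block contributes to $W_\sigma$
the number of inversions of a uniform permutation of length $L$. So the
conditional law of $W_\sigma$ depends on neither $\sigma$ nor $Q$. It is
symmetric about its mean $\mu$ and has variance $\nu^2$. Set
\[
Z_\sigma=\frac{\mu-W_\sigma}{\nu},\qquad
t_\sigma=t_\sigma(Q)=\frac{A_\sigma+\mu-r}{\nu}.
\]
These two variables are independent, and
$\dk(\pi,\sigma)=r+\nu(t_\sigma-Z_\sigma)$. In particular, $\sigma$ covers
$\pi$ exactly when $Z_\sigma\ge t_\sigma$.

Let $Z$ have the common law of the $Z_\sigma$. A uniform variable on
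$\{0,\dots,i-1\}$ has squared range at most $12$ times its variance. By
Hoeffding's bound, the centered contribution of one block to $Z$ has moment
generating function at most $e^{3y^2/(2k)}$, and hence fourth moment
$O(k^{-2})$. It follows that
\begin{equation}\label{eq:subg}
\E e^{yZ}\le e^{3y^2/2},
\end{equation}
and, by Lyapunov's theorem, that $Z$ tends in law to a standard normal
variable.

Finally, let $H(y)=\Pr(t_\sigma\le y)/p(r)$. This function is nondecreasing
and does not depend on $\sigma$. By independence and \eqref{eq:tangent},
\begin{equation}\label{eq:conv}
\E H(y+Z)=\frac{p(r+\nu y)}{p(r)}\le e^{\theta\nu y}.
\end{equation}
Since $\Pr(Z\ge0)\ge1/2$, we also get
\begin{equation}\label{eq:H}
H(y)\le2e^{2T|y|}.
\end{equation}

\begin{theorem}\label{thm:kvoid}
Under \eqref{eq:krange}, every sequence of codes satisfies
$u_C(r)\ge e^{-\lambda}-o(1)$, where $\lambda=|C|\bk(r)/n!$.
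\end{theorem}
\begin{IEEEproof}
The claim is trivial along subsequences with $\lambda\to\infty$, so assume
that $\lambda$ is bounded. Fix $\varepsilon>0$ and take $\tau$ from
Lemma~\ref{lem:gauss}. Choose constants $T\ge1$ and then $\tau'>\tau$ with
\[
\frac{e^{-T}}{\Phi(-\tau-1)}<\frac\varepsilon2,\qquad
2e^{-\tau'+3(2T+1)^2/2}<\frac\varepsilon2.
\]
Use the cells defined by this $T$. Call $\sigma$ \emph{regular} for $Q$ if
$\tau<t_\sigma(Q)\le\tau'$.

We first show that irregular codewords cover little. Taking $y=-1$ in
\eqref{eq:conv} gives $H(\tau)\Pr(Z\ge\tau+1)\le e^{-T}$. So for large $n$,
\[
\Pr(t_\sigma\le\tau)=p(r)H(\tau)\le\varepsilon p(r)/2.
\]
By \eqref{eq:subg} and \eqref{eq:H},
\[
\Pr(\tau'<t_\sigma\le Z_\sigma)\le p(r)\,\E[H(Z);Z>\tau']
\le2p(r)e^{-\tau'}\E e^{(2T+1)Z}\le\varepsilon p(r)/2.
\]
Summing over $C$, the probability that $\pi$ is covered by a codeword that is
irregular for its cell is at most $\varepsilon\lambda$.

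Next we bound the number of regular codewords. Let $C_Q$ be the set of
codewords that are regular for $Q$, and let
\[
\Lambda(Q)=\sum_{\sigma\in C_Q}\Pr(Z_\sigma\ge t_\sigma\mid Q).
\]
Then $\E\Lambda(Q)\le\lambda$. For large $n$, each term is at least
$\alpha=\Phi(-\tau')/2$. Thus $\Pr(|C_Q|>N)\le\lambda/(\alpha N)$ for every
$N$.

Fix $N$. We claim that for large $n$, every cell with $|C_Q|\le N$ satisfies
\begin{equation}\label{eq:cell}
\Pr(Z_\sigma<t_\sigma\text{ for all }\sigma\in C_Q\mid Q)
\ge e^{-\Lambda(Q)}-\varepsilon.
\end{equation}
Suppose this fails for infinitely many $n$, and pick a violating cell for
each. Pass to a subsequence along which $|C_Q|$ is constant, the thresholds
converge to limits $t_i\in[\tau,\tau']$, and the conditional covariance matrix
of $(Z_\sigma)_{\sigma\in C_Q}$ converges. This vector is a sum of $k$
independent centered vectors, one per block, whose coordinates have fourth
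moments $O(k^{-2})$. By Lyapunov's theorem and the Cram\'er--Wold device, it
tends in law to a Gaussian vector with standard normal coordinates. The
boundary of an orthant has probability zero for this limit. Moreover,
$\Lambda(Q)\to x:=\sum_i\Phi(-t_i)$. By Lemma~\ref{lem:gauss}, the left side
of \eqref{eq:cell} has a limit of at least
\[
e^{-(1+\varepsilon)x}\ge e^{-x}-\varepsilon xe^{-x}\ge e^{-x}-\varepsilon/e.
\]
This contradiction proves \eqref{eq:cell}.

Combining the three estimates with Jensen's inequality
$\E e^{-\Lambda(Q)}\ge e^{-\lambda}$, we find that for large $n$,
\[
u_C(r)\ge e^{-\lambda}-\varepsilon-\frac{\lambda}{\alpha N}
-\varepsilon\lambda.
\]
Here $\alpha$ does not depend on $N$. The theorem follows by taking
$\varepsilon$ small and then $N$ large.
\end{IEEEproof}

Neither condition in \eqref{eq:krange} can simply be dropped. A single
codeword leaves the fraction $1-p(r)$ uncovered, which violates the bound when
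$p(r)\to1/2$. For $r=1$, the single-error-correcting codes of \cite{JSB} have
density $\lambda\ge1/2$ and leave only $1-\lambda$.

The same cells also describe the growth of the ball near radius $r$.

\begin{lemma}\label{lem:ratio}
Under \eqref{eq:krange}, $p(r+x/\theta)/p(r)\to e^x$ for every real $x$.
\end{lemma}
\begin{IEEEproof}
The ratio is at most $e^x$ by \eqref{eq:tangent}. Fix $x$ and $T$, and take a
subsequence along which the ratio tends to its lower limit. By \eqref{eq:H}
and Helly's theorem, we may also assume that $H$ converges pointwise to a
nondecreasing function $H_\infty$, and that $\theta\nu\to T'\in[T,2T]$.

Let $Z_\infty$ be standard normal. Whenever $y_n\to y$, the variable
$H(y_n+Z)$ tends in law to $H_\infty(y+Z_\infty)$, because the functions are
monotone and $H_\infty$ has at most countably many discontinuities. By
\eqref{eq:subg} and \eqref{eq:H}, these variables are uniformly integrable.
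Hence
\[
\frac{p(r+\nu y_n)}{p(r)}\to g(y):=\E H_\infty(y+Z_\infty)
=e^{-y^2/2}\,\E\bigl[H_\infty(Z_\infty)e^{yZ_\infty}\bigr].
\]
We have $g(0)=1$, so the Cauchy--Schwarz inequality gives
$g(y)g(-y)\ge e^{-y^2}$. Also $g(-y)\le e^{-T'y}$ by \eqref{eq:conv}. Thus
$g(y)\ge e^{T'y-y^2}$. With $y_n=x/(\theta\nu)$, the lower limit in question
is at least $e^{x-x^2/T^2}$. It remains to let $T\to\infty$.
\end{IEEEproof}

\begin{theorem}\label{thm:kmain}
If $D/n\to\infty$ and $\bk(D)/n!\to0$, then
\[
\acm_{\mathsf K}(D)\sim\rcm_{\mathsf K}(D)\sim e^{-\gamma}\frac{n!}{\bk(D)}.
\]
\end{theorem}
\begin{IEEEproof}
We apply Lemma~\ref{lem:avg} with $\theta=\theta_D$. By
Lemma~\ref{lem:ratio}, $h_n(x)\to e^x$, which gives Condition~1. In
particular, $p(D-x/\theta)>0$ for each fixed $x$ and large $n$, so
$\theta D\to\infty$. Therefore $r=\lfloor D+x/\theta\rfloor$ satisfies
$r\sim D$ and $p(r)\to0$, and Theorem~\ref{thm:kvoid} gives Condition~2.

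For Condition~3, \eqref{eq:tangent} gives
$Mp(D-x/\theta)\le(\lambda+1)e^{-x}$. Let $u(y)=(1-p(y))^M$ and
$b=\lceil1/\theta\rceil$. Then $u(D+b)/u(D)\to e^{-\lambda(e-1)}<e^{-\lambda}$.
As $u$ is log-concave on the integers, for large $n$ we have
$u(D+jb)\le e^{-\lambda j}$ for all integers $j\ge0$. Since $\theta b\le2$ for
large $n$, it follows that $u(D+x/\theta)\le e^{-\lambda\lfloor x/2\rfloor}$.
\end{IEEEproof}

The bounds of \cite{FSB} do not separate the average case from the worst case.
Under the hypotheses of Theorem~\ref{thm:kmain} the two code sizes have
different orders, since Theorem~\ref{thm:kvoid} implies
$\wcm_{\mathsf K}(D)\bk(D)/n!\to\infty$.

\section{The Chebyshev Metric}\label{sec:cheb}

We first study the growth of the ball and the location of the smallest values
in a random element of it. We then bound the uncovered fraction and derive the
optimal code size.

\subsection{Bounds on the Ball}

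A list $I_1,\dots,I_k$ of integer intervals is \emph{monotone} if its left
endpoints are nondecreasing and so are its right endpoints. The following
lemma is a standard switching argument.

\begin{lemma}\label{lem:switch}
Let $I_1,\dots,I_k$ be monotone, and let $V$ be a set of $k$ integers.
Consider the bijections $f:[k]\to V$ with $f(i)\in I_i$ for all $i$. If $w$ is
the $(j+g)$-th or the $(j-g)$-th smallest element of $V$, where $g\ge1$, then
at least a fraction $e^{-1/g}$ of these bijections satisfy $f(j)\ne w$.
\end{lemma}
\begin{IEEEproof}
By symmetry, let $w$ be the $(j+g)$-th smallest. If $f(j)=w$, then at least
$g$ indices $j'>j$ have $f(j')<w$. By monotonicity, exchanging $f(j)$ and
$f(j')$ gives another admissible bijection. It maps $j'$ to $w$, so it
determines $j'$ and $f$. The fraction with $f(j)\ne w$ is thus at least
$g/(g+1)\ge e^{-1/g}$.
\end{IEEEproof}

\begin{lemma}\label{lem:growth}
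For $1\le r\le n-1$, the quantity $\rho_r=\ln(\bc(r)/\bc(r-1))$ satisfies
\[
\frac{n-r}{9r}\le\rho_r\le\frac{2(n-r)}{r}.
\]
\end{lemma}
\begin{IEEEproof}
The ball of radius $r$ about $\id$ is described by the intervals
$I_j=[j-r,j+r]$ and $V=[n]$. Shorten each interval by one at each end, one
endpoint at a time. The list stays monotone, and only $2(n-r)$ of the deleted
endpoints lie in $[n]$. Lemma~\ref{lem:switch} with $g=r$ gives the upper
bound.

For the lower bound, let $J\subseteq[n-r]$ have gaps of at least $2r$, and let
$\dc(\pi,\id)\le r-1$. For each $j\in J$, replace the value $\pi(j)$ by $j+r$,
and decrease each of the values $\pi(j)+1,\dots,j+r$ by one. These cyclic
shifts act within the disjoint ranges $[j-r+1,j+r]$. The resulting permutation
$\pi'$ is within distance $r$ of $\id$, and $J=\{j:\pi'(j)=j+r\}$. We can
recover $\pi$ from $\pi'$ and the values $\pi(j)$, $j\in J$, each of which has
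fewer than $2r$ possibilities. Hence
\[
\bc(r)\ge\bc(r-1)\sum_J(2r)^{-|J|}.
\]
Consider only sets $J$ that consist of at most one element from each of the
windows $[3ri+1,3ri+r]\cap[n-r]$, $i\ge0$. The sizes $l_i$ of the windows are
at most $r$ and add up to at least $(n-r)/3$. So the sum is at least
$\prod_i(1+l_i/(2r))\ge\prod_ie^{l_i/(3r)}\ge e^{(n-r)/(9r)}$.
\end{IEEEproof}

\begin{lemma}\label{lem:seq}
Let $\pi$ be uniform on the ball of radius $r$ about $\id$, and let
$1\le v\le\min\{r/2,n-r\}$. Condition on the positions of the values
$1,\dots,v-1$. Then $v$ lies in one of the $r+1$ unoccupied positions of
$[v+r]$, and each of them has conditional probability between $e^{-3}/(r+1)$
and $e^3/(r+1)$.
\end{lemma}
\begin{IEEEproof}
The values up to $v$ all lie in positions from $[v+r]$, which gives the first
claim. Let $a_0<\dots<a_r$ be the unoccupied positions there, all of which are
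allowed for $v$. Let $N_i$ be the number of completions with $v$ in position
$a_i$.

Such a completion is a bijection from the remaining positions, listed in
increasing order, to $V=\{v+1,\dots,n\}$. It is constrained by a monotone
list: first $[v+1,a_l+r]$ for $l\ne i$, and then $[a-r,a+r]$ for $a>v+r$.
Passing from $i$ to $i+1$ changes only the interval of index $j=i+1$, whose
right endpoint drops from $a_{i+1}+r$ to $a_i+r$. So $N_{i+1}\le N_i$.

Lower this endpoint in unit steps, which keeps the list monotone. As
$a_i\ge j$, each deleted value $w$ satisfies $w\ge j+r+1$. If $w\in V$, its
rank in $V$ is $w-v\ge j+(r+1-v)$. By Lemma~\ref{lem:switch}, each step keeps
at least a fraction $e^{-1/(r+1-v)}$ of the completions. From $i=0$ to $i=r$
there are $a_r-a_0\le v+r\le3(r+1-v)$ steps. Therefore
$e^{-3}N_0\le N_i\le N_0$ for all $i$, and the lemma follows.
\end{IEEEproof}

\subsection{The Uncovered Fraction}

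When the density is large, an additive error $o(1)$ would overwhelm
$e^{-\lambda}$. So we can no longer discard exceptional codewords as in
Theorem~\ref{thm:kvoid}, because they might cover exactly what the others
miss. Instead we enlarge every covering event to a product event, and show that
this barely increases its probability on average.

\begin{theorem}\label{thm:cvoid}
Fix $0<\eta<1/2$, and suppose $r\to\infty$ and $r\le(1-\eta)n$. Every sequence
of codes with $\lambda=|C|\bc(r)/n!\le r^{1/2-\eta}$ satisfies
\[
u_C(r)\ge(1-o(1))\,e^{-(1+o(1))\lambda}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\beta=\eta/6$, and set
\[
m=\lceil r^{1/2+\beta}\rceil,\quad s=r^{1/2-2\beta},\quad K_0=r^{3\beta},\quad
J=\lceil\ln r\rceil,\quad\varepsilon=(2/3)^J.
\]
For large $n$ we have $K_0\le s\le m/6$ and $m\le\min\{r/2,n-r\}$.

\emph{Step 1: Product events.} Now let two permutations belong to the same
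cell if every value greater than $m$ has the same position in both. Let $Q$ be
the cell of $\pi$, and let $S$ be the set of the other $m$ positions. Let
$P_\sigma(Q)$ be the fraction of $Q$ covered by $\sigma$.

Suppose $P_\sigma(Q)>0$. The constraints imposed by $\sigma$ outside $S$ then
hold throughout $Q$. For $i\in S$, the constraint $\pi(i)\le\sigma(i)+r$ holds
automatically, since $m\le r$. Call $i\in S$ \emph{critical} for $\sigma$ if
its \emph{threshold} $\sigma(i)-r$ is positive. The thresholds of the critical
positions are distinct elements of $[m]$. A permutation $\pi\in Q$ is covered
by $\sigma$ exactly when $\pi(i)\ge\sigma(i)-r$ at all critical positions.

Given $Q$, generate $\pi$ by drawing independent $U_i$, $i\in S$, uniformly
from the real interval $[0,m]$, and letting $\pi(i)$ be the rank of $U_i$. If
the $v$-th smallest of them is below $v-s$, then a binomial count with mean
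$v-s$ is at least $v$. By Hoeffding's inequality, we therefore have
$U_i\ge\pi(i)-s$ for all $i\in S$, except with probability at most
$me^{-2s^2/m}$. Outside this exception, $\sigma$ can cover $\pi$ only if
$U_i\ge\sigma(i)-r-s$ at all its critical positions. This event is increasing
in the $U_i$, and has probability
\[
q_\sigma(Q)=\prod_{i\text{ critical}}
\min\Bigl\{1,\frac{m-(\sigma(i)-r)+s}{m}\Bigr\}.
\]
Put $q_\sigma(Q)=0$ if $P_\sigma(Q)=0$. Harris' inequality gives
\begin{equation}\label{eq:harris}
u_C(r)\ge\E\prod_{\sigma\in C}(1-q_\sigma(Q))-me^{-2s^2/m}.
\end{equation}

We will prove that for large $n$,
\begin{equation}\label{eq:two}
\E\,q_\sigma(Q)\le(1+o(1))p(r),\qquad
\E[q_\sigma(Q);\,q_\sigma(Q)>\varepsilon]\le e^{-r^\beta}p(r).
\end{equation}
By relabeling positions, these expectations do not depend on $\sigma$, so take
$\sigma=\id$. Write $\Pr_0$ and $\E_0$ when $\pi$ is uniform on the ball of
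radius $r$ about $\id$. Under this law, the probability of a cell is
multiplied by $P_\sigma(Q)/p(r)$. So with $R=q_\sigma(Q)/P_\sigma(Q)$, the two
expectations in \eqref{eq:two} equal $p(r)\E_0R$ and
$p(r)\E_0[R;\,q_\sigma>\varepsilon]$.

Let $\ell_1>\dots>\ell_K$ be the thresholds of the critical positions. Assign
values to these positions in this order. The $j$-th has
\[
y_j=m-\ell_j-j+2\ge1
\]
admissible values, whatever the earlier choices. Thus
$P_\sigma(Q)=\prod_jy_j/(m-j+1)\ge\prod_j(y_j/m)$, and
\begin{equation}\label{eq:R}
R\le\prod_{j=1}^K\frac{m-\ell_j+s}{y_j}
\le\prod_{j=1}^K\Bigl(1+\frac{s+K}{y_j}\Bigr).
\end{equation}

\emph{Step 2: Many critical positions.} By Lemma~\ref{lem:seq}, any $k$ given
values from $[m]$ lie in $k$ respective given positions with
$\Pr_0$-probability at most $(e^3/r)^k$. So a given set of $k$ thresholds
occurs with probability at most $(e^3/r)^k\prod_jy_j$. The first bound in
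\eqref{eq:R} then yields
\[
\E_0[R;\,K=k]\le\binom mk\Bigl(\frac{2e^3m}{r}\Bigr)^k
\le\Bigl(\frac{2e^4m^2}{rk}\Bigr)^k.
\]
Since $m^2/(rK_0)\to0$, this is at most $2^{-k}$ for all $k>K_0$ when $n$ is
large. Hence
\begin{equation}\label{eq:many}
\E_0[R;\,K>K_0]\le2^{1-K_0}.
\end{equation}

\emph{Step 3: Few critical positions.} If $K\le K_0$, then
$R\le\prod_j(1+2s/y_j)$. Under $\Pr_0$ and given $Q$, the values at the
critical positions are obtained by choosing, for $j=1,\dots,K$, one of the
$y_j$ admissible values uniformly. Let $G$ be the number of steps at which the
largest unused value of $[m]$ is chosen. Given $Q$, these events are
independent with probabilities $1/y_j$, so
\[
\E_0[(1+2s)^G\mid Q]=\prod_j(1+2s/y_j).
\]
Suppose $G=g\ge1$. The $g$ values chosen at these steps are decreasing, and
after the last such step every value above the chosen one has been used. So
the $g$ largest values of $[m]$ all lie in critical positions, that is, in
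$\{r+1,\dots,r+m\}$. By Lemma~\ref{lem:seq}, this has probability at most
$(e^3m/r)^g$. Since $sm/r\to0$,
\[
\E_0[R;\,K\le K_0]\le\sum_{g\ge0}\Bigl(\frac{(1+2s)e^3m}{r}\Bigr)^g=1+o(1).
\]
With \eqref{eq:many}, this proves the first bound in \eqref{eq:two}.

\emph{Step 4: Large values of $q_\sigma$ are rare.} Each threshold above $m/2$
contributes a factor of at most $2/3$ to $q_\sigma$. So $q_\sigma>\varepsilon$
implies that fewer than $J$ thresholds exceed $m/2$. If also $K\le K_0$, then
\eqref{eq:R} and $sK_0/m\le1$ give
\[
R\le(1+2s)^J\Bigl(1+\frac{2s}{m/2-K_0}\Bigr)^{K_0}=e^{O(\ln^2r)}.
\]
To bound the probability of having so few large thresholds, reveal the
positions of the values $1,\dots,m$ in order. Call a value a success if its
position exceeds $r+m/2$. Suppose that $v>3m/4$ and that there have been fewer
than $J$ successes so far. Then at least $m/4-J$ positions in $(r+m/2,r+v]$
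are unoccupied. By Lemma~\ref{lem:seq}, $v$ is a success with conditional
probability at least $e^{-3}m/(5r)$ when $n$ is large.

There are $\lceil m/4\rceil$ values in $(3m/4,m]$. So the probability of fewer
than $J$ successes is at most the corresponding probability for a binomial
variable with $\lceil m/4\rceil$ trials and success probability
$e^{-3}m/(5r)$. Its mean is of order $r^{2\beta}$, and Chernoff's bound gives
$\exp(-\Omega(r^{2\beta}))$. Together with \eqref{eq:many},
\[
\E_0[R;\,q_\sigma>\varepsilon]\le
e^{O(\ln^2r)-\Omega(r^{2\beta})}+2^{1-K_0}\le e^{-r^\beta},
\]
which is the second bound in \eqref{eq:two}.

\emph{Step 5: Averaging over cells.} Let $\pi$ again be uniform on $\Sn$. Let
$\mathcal G$ be the event that $q_\sigma(Q)\le\varepsilon$ for all
$\sigma\in C$. By \eqref{eq:two}, its complement has probability at most
$\lambda e^{-r^\beta}/\varepsilon=o(1)$. On $\mathcal G$ we have
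$1-q_\sigma\ge\exp(-q_\sigma/(1-\varepsilon))$. Jensen's inequality,
conditioned on $\mathcal G$, and \eqref{eq:two} now give
\[
\E\prod_{\sigma\in C}(1-q_\sigma(Q))\ge\Pr(\mathcal G)
\exp\Bigl(-\frac{\sum_{\sigma\in C}\E\,q_\sigma(Q)}
{(1-\varepsilon)\Pr(\mathcal G)}\Bigr)
\ge(1-o(1))e^{-(1+o(1))\lambda}.
\]
Finally, $s^2/m\sim r^{1/2-5\eta/6}$ has larger order than $\lambda+\ln m$. So
the term subtracted in \eqref{eq:harris} is negligible in comparison.
\end{IEEEproof}

The exponent in Theorem~\ref{thm:cvoid} is best possible, because a random
code leaves at most $e^{-\lambda}$ in expectation. The theorem also shows that
the lower bound $\wcm(r)\ge n!/\bb(r)$ used in \cite{FSB} is far from attained.
For $r\to\infty$ with $r\le(1-\eta)n$, we have
$\wcm_{\mathsf C}(r)\ge r^{1/2-\eta}n!/\bc(r)$ when $n$ is large.

\subsection{Optimal Code Size}

\begin{theorem}\label{thm:cmain}
Fix $0<\eta<1/3$, and suppose $n^{2/3+\eta}\le D\le(1-\eta)n$. Then
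\[
\acm_{\mathsf C}(D)\sim\rcm_{\mathsf C}(D)
=\Theta\Bigl(\frac nD\cdot\frac{n!}{\bc(D)}\Bigr).
\]
If in addition $D=o(n)$, then
\[
\acm_{\mathsf C}(D)\sim\frac{n!}{\bc(D)}\ln\frac{\bc(D)}{\bc(D-1)}.
\]
\end{theorem}
\begin{IEEEproof}
Let $c=\eta/18$. By Lemma~\ref{lem:growth}, $\rho_r\ge c$ for $1\le r\le D$.
For $0\le j\le n-1-D$, the same lemma gives
$\sum_{i=1}^j\rho_{D+i}\ge\sum_{i=1}^j(n-D-i)/(9n)\ge cj$. Hence
\begin{equation}\label{eq:geom}
p(D-j)\le e^{-c(j-1)}p(D-1)\quad(j\ge1),\qquad
p(D+j)\ge e^{cj}p(D)\quad(0\le j\le n-1-D).
\end{equation}
Since $p(n-1)=1$, this also shows that $p(D)\to0$. By passing to subsequences,
it suffices to treat two cases.

Suppose first that $D/n$ is bounded away from $0$. We apply
Lemma~\ref{lem:avg} with $\theta=1$. Condition~1 follows from the upper bound
in Lemma~\ref{lem:growth}, Condition~2 from Theorem~\ref{thm:cvoid}, and
Condition~3 from \eqref{eq:geom}. This proves the theorem in this case.

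Suppose now that $D=o(n)$. Then $\rho=\rho_D=\Theta(n/D)\to\infty$. Fix
$0<\varepsilon<1$. With $\theta=1$, identity \eqref{eq:tail} reads
\begin{equation}\label{eq:sum}
\E\,\dc(\pi,C)-D=\sum_{j\ge0}u_C(D+j)-\sum_{j\ge1}\bigl(1-u_C(D-j)\bigr).
\end{equation}

Let $C$ be any code with $|C|p(D)\le(1-\varepsilon)\rho$. Because
$D\ge n^{2/3+\eta}$, there is a constant $0<\eta'\le\eta$ such that
$\rho\le2n/D\le D^{1/2-\eta'}$ for large $n$. By Theorem~\ref{thm:cvoid}, the
first sum in \eqref{eq:sum} is at least
$u_C(D)\ge e^{-(1-\varepsilon+o(1))\rho}$. By the union bound and
\eqref{eq:geom}, the second sum is $O(|C|p(D-1))=O(\rho e^{-\rho})$. So the
average distortion exceeds $D$ for large $n$, and
$\acm_{\mathsf C}(D)>(1-\varepsilon)\rho/p(D)$.

In the other direction, let $\lambda=(1+\varepsilon)\rho$, and draw
$M=\lceil\lambda/p(D)\rceil$ codewords at random. By \eqref{eq:geom}, for
large $n$ the first sum in \eqref{eq:sum} has expectation at most
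$\sum_{j\ge0}e^{-\lambda(1+cj)}\le2e^{-(1+\varepsilon)\rho}$. The second has
expectation at least $1-\exp(-\lambda e^{-\rho})\ge e^{-\rho}$. So
$\rcm_{\mathsf C}(D)\le M$ for large $n$.

As $\varepsilon$ was arbitrary, \eqref{eq:random} gives
$\acm_{\mathsf C}(D)\sim\rcm_{\mathsf C}(D)\sim\rho/p(D)$.
\end{IEEEproof}

The condition $D\ge n^{2/3+\eta}$ serves only to keep the required density
within the range of Theorem~\ref{thm:cvoid}. We do not know whether random
codes remain asymptotically optimal for smaller Chebyshev distortions.

\end{document}
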